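# Polynomial-Time Reduction of Strict Cone and Polynomial Constraints in m Variables to m + 1 Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems of strict polynomial inequalities in $m$ variables with integer coefficients are studied. A deterministic algorithm is proposed which replaces any such system by an equivalent system of $m+1$ strict inequalities in the same variables. The input and output polynomials are represented by straight-line programs, and their degrees may be exponential. The running time is polynomial in the size of the input, including $m$. The number $m+1$ cannot be decreased if the coefficients are to remain rational, even for second-order cone constraints. This gives a polynomial-time version of the Bröcker–Scheiderer theorem for open sets. As a consequence, the closed feasible set of a non-degenerate dual second-order cone program with rational data is described, in polynomial time, by $m+1$ strict and $m$ non-strict inequalities, whatever the number of cones.

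**Keywords:** Second-order cone programming · Dual feasible set · Bröcker–Scheiderer theorem · Straight-line program · Simultaneous Diophantine approximation

## 1 Introduction

A linear second-order cone program (SOCP) with $m$ equality constraints has a dual problem in $m$ variables, while the number of cones is arbitrary [1]. The first of Zhadan's dual Newton's methods [2] exploits this fact. It reduces the equalities in the optimality conditions to $m$ rational equations, which are evaluated in polynomially many arithmetic operations. The cone inclusions, which distinguish the solution from the other roots, are not reduced. We ask whether they too can be replaced by about $m$ algebraic conditions of polynomial arithmetic cost.

If the cost is ignored, the answer is classical. By the theorem of Bröcker and Scheiderer [3, 4], any finite system of strict polynomial inequalities in $\mathbb R^m$ is equivalent to $m$ such inequalities with real coefficients. For non-strict inequalities the number is $m(m+1)/2$. The proofs rest on the theory of quadratic forms [5] and give no efficient construction. Degree bounds were studied in [6].

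Grötschel and Henk [7] and Bosse, Grötschel and Henk [8] raised the problem of explicit constructions in connection with optimization. In [8] a polytope is described by $2m-1$ polynomials, which are products over its faces. Averkov [9] describes a bounded set by $s+1$ polynomials when at most $s$ constraints are active at any of its points. Averkov and Bröcker [10] describe every polyhedron by $m$ polynomials. The last two procedures check sequences of first-order sentences and come without a time bound. For $n$ strict inequalities of degree $d$, random products of the given polynomials, in the spirit of [11], yield $O(m\log(nd))$ inequalities, but this number grows with the system. To our knowledge, when $m$ is part of the input, no polynomial-time procedure was known which gives a number of inequalities depending only on $m$.

In this paper such a procedure is constructed for arbitrary strict inequalities with integer coefficients (Theorem 1). It returns a straight-line program for $m+1$ polynomials, and this number is the best possible over the rationals. The new polynomials are obtained by substituting the old ones into a map which depends only on the size of the input. Non-strict constraints are treated only for non-degenerate SOCP problems (Theorem 2).

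The idea is as follows. Any $m+1$ of the given polynomials are algebraically dependent, so the logarithms of their absolute values satisfy an approximate integer relation. Gaussian elimination on the logarithms therefore turns all but $m$ of the values into numbers bounded away from zero and infinity. The signs of such numbers can be checked together by one inequality. The difficulty is that the elimination depends on the point, whereas a polynomial cannot branch.

Several ingredients are known. The relations between logarithms are a quantitative form of Bergman's logarithmic limit set [12]. Simultaneous approximation [13] is used to preserve short integer relations, as in the work of Frank and Tardos [14]. The passage between piecewise linear and subtraction-free programs is standard (see [15]), and so is the approximation of the sign by composite rational functions (see [16]). The final step with elementary symmetric functions follows Bernig [17] and [9, 10]. The triangular form of our transformations was suggested by the treatment of Pfister forms in the classical proof.

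In Sect. 2 we state the problem and prove the lower bound. Section 3 derives the relations between logarithms. In Sect. 4 the elimination is carried out without branching. The main theorem is proved in Sect. 5 and applied to SOCP in Sect. 6.

Logarithms are to the base 2. For $t\ne0$ we put $\operatorname{val}t=-\log|t|$. On vectors, $\operatorname{val}$, $|\cdot|$ and inequalities act componentwise. The unit vectors are $e_i$, and $\sigma_k$ is the $k$-th elementary symmetric function. For a polynomial $f$, the norm $\|f\|_1$ is the sum of the absolute values of its coefficients. We repeatedly bound a determinant by the product of the $\ell_1$-norms of its rows or columns.

## 2 The Dual Problem and Its Inequalities

Let $\mathcal K\subset\mathbb R^n$ be a product of $r$ Lorentz cones $\{[x^0;\bar x]:x^0\ge\|\bar x\|\}$, and let $\mathcal A$ be an $m\times n$ matrix. Consider the pair of problems
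$$\min\{\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,u\rangle:\ y(u)\in\mathcal K\},\tag{1}$$
where $y(u)=c-\mathcal A^Tu$. Denote by $\mathcal F\subset\mathbb R^m$ the feasible set of the second, dual, problem. Let $\mathbf{Arr}(y)$ be the block diagonal matrix with the blocks
$$\begin{bmatrix}y_i^0&\bar y_i^T\\ \bar y_i&y_i^0I\end{bmatrix},\qquad 1\le i\le r.$$
Then $y\in\mathcal K$ if and only if $\mathbf{Arr}(y)\succeq0$. The Jordan product is $x\circ y=\mathbf{Arr}(y)x$.

Following [2], put $\Phi(u)=\mathcal A^T\mathcal A+\mathbf{Arr}(y(u))$. Where this matrix is nonsingular, put
$$x(u)=\Phi^{-1}(u)\mathcal A^Tb,\qquad \mathbf S(u)=I_m-\mathcal A\Phi^{-1}(u)\mathcal A^T.$$
The dual Newton's method solves the $m$ equations
$$\mathbf S(u)\,b=0.\tag{2}$$
The dual problem is *non-degenerate* if, for every $u\in\mathcal F$, the tangent space to $\mathcal K$ at $y(u)$ and the image of $\mathcal A^T$ together span $\mathbb R^n$. In this case $\Phi(u)$ is nonsingular on $\mathcal F$ [2, Proposition 3].

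**Proposition 1.** *If the dual problem is non-degenerate, then*
$$\mathcal F=\{u:\ \Phi(u)\succ0,\ \mathbf S(u)\succeq0\}.$$

*Proof.* On $\mathcal F$ the matrix $\Phi(u)$ is positive semidefinite and nonsingular, hence positive definite. If $\Phi(u)\succ0$, the two Schur complements in
$$\begin{bmatrix}\Phi(u)&\mathcal A^T\\ \mathcal A&I_m\end{bmatrix}$$
are $\mathbf S(u)$ and $\mathbf{Arr}(y(u))$. Each of them is positive semidefinite exactly when the whole matrix is. □

Thus the $m\times m$ matrix from (2) describes feasibility inside the open set $\{\Phi(u)\succ0\}$. This restriction is needed. For $y(u)=[1;u]$ we have $\mathcal F=[-1,1]$, whereas $\mathbf S(u)=(1-u^2)/(2-u^2)$ is also positive for $|u|>\sqrt2$. The condition $\Phi(u)\succ0$ consists of $n$ strict inequalities for the leading principal minors. We are therefore led to shorten a general system
$$f_1(u)>0,\ \dots,\ f_n(u)>0,\qquad f_i\in\mathbb Z[u_1,\dots,u_m].\tag{3}$$

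A *straight-line program* is a sequence of additions, subtractions and multiplications which starts from the variables and the constants $0$ and $1$. Its length is the number of instructions. All polynomials below are represented in this way. A list of monomials is easily converted to a straight-line program, and determinants have programs of polynomial length [18].

The following bound is the classical fan argument (cf. [3]), applied at two conjugate points.

**Proposition 2.** *Let $r=m$ and $y_i(u)=[u_i;1;1]$. The set*
$$\{u:\ y(u)\in\operatorname{int}\mathcal K\}=\{u:\ u_i>\sqrt2,\ 1\le i\le m\}$$
*cannot be described by fewer than $m+1$ strict polynomial inequalities with rational coefficients.*

*Proof.* Let $g_1,\dots,g_k$ describe this set. They are nonzero, since the set is nonempty. Expand
$$g_j(\pm\sqrt2+t_1,\dots,\pm\sqrt2+t_m)=\sum_\alpha c^{\pm}_{j\alpha}t^\alpha .$$
The numbers $c^+_{j\alpha}$ and $c^-_{j\alpha}$ are conjugate in $\mathbb Q(\sqrt2)$, so they vanish simultaneously. Choose a positive integer vector $\lambda$ for which $\langle\lambda,\alpha\rangle$ takes distinct values on all exponents that occur. Let $\alpha_j$ minimize it among the exponents of $g_j$.

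For $\tau=(\tau_0,\dots,\tau_m)\in\{\pm1\}^{m+1}$, consider the point with coordinates $\tau_0\sqrt2+\tau_i\varepsilon^{\lambda_i}$. For small $\varepsilon>0$ the sign of $g_j$ at this point is
$$\operatorname{sign}\big(c^{\tau_0}_{j\alpha_j}\big)\prod_{i=1}^m\tau_i^{\alpha_{ji}}.$$
The first factor has the form $\pm1$ or $\pm\tau_0$. Hence, in additive notation, $g_j>0$ is an affine equation for $\tau$ over the field of two elements. Exactly one of the $2^{m+1}$ points belongs to the set. So $k$ affine equations in $m+1$ unknowns have a unique solution, and $k\ge m+1$. □

## 3 Multiplicative Dependence of the Constraints

Fix integers $n>m\ge1$ and $B\ge1$, and put $M=nB^n$. For $w\in\mathbb R^n$ let
$$\mathcal L(w)=\operatorname{span}\{a\in\mathbb Z^n:\ \|a\|_1\le B,\ \langle a,w\rangle=0\}.$$
Changing the signs of components of $w$ does not change $\dim\mathcal L(w)$.

**Definition 1.** *A vector $w\in\mathbb R^n$ is called thin if $\dim\mathcal L(w)\ge n-m$. A vector $z\in\mathbb R^n$ is called admissible if it has no zero components and $\|\operatorname{val}z-w\|_\infty\le M$ for some thin $w$.*

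**Proposition 3.** *Let $d\ge1$ be an integer, and let the polynomials in (3) satisfy $\deg f_i\le d$ and $\|f_i\|_1\le2^d$. Put*
$$\kappa=((m+1)d)^m+1,\qquad B=2(m+1)d\,\kappa^{m+2}.\tag{4}$$
*Then every vector $z=f(u)$, $u\in\mathbb R^m$, without zero components is admissible.*

*Proof.* Take a set $I$ of $m+1$ indices and put $\Gamma=(m+1)d\kappa$. The $\kappa^{m+1}$ products $\prod_{i\in I}f_i^{\alpha_i}$ with $0\le\alpha_i<\kappa$ have degree less than $\Gamma$ and norm at most $2^\Gamma$. They lie in a space of dimension at most $\Gamma^m<\kappa^{m+1}$, so they are linearly dependent. By Cramer's rule, some dependence has integer coefficients of absolute value at most $2^{\Gamma\kappa^{m+1}}$.

We obtain a nonzero integer polynomial $P$ in the variables indexed by $I$, with $P(z)=0$ and
$$\|P\|_1\le\kappa^{m+1}2^{\Gamma\kappa^{m+1}}\le2^B.$$
As $z$ has no zero components, $P$ has at least two monomials. Let $z^\alpha$ and $z^{\alpha'}$ be the largest and the second largest of them in absolute value. The equality $P(z)=0$ gives $|z^{\alpha'}|\le|z^\alpha|\le\|P\|_1|z^{\alpha'}|$. Hence the nonzero integer vector $a=\alpha-\alpha'$ is supported in $I$ and satisfies
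$$\|a\|_1\le B,\qquad|\langle a,\operatorname{val}z\rangle|\le B.\tag{5}$$

Let $a_1,\dots,a_k$ be a maximal linearly independent family of integer vectors satisfying (5). Complete it to a basis of $\mathbb R^n$ by unit vectors $e_i$, $i\in J$. If $|J|>m$, the preceding argument gives a nonzero vector in the span of the $a_j$ which is supported in $J$. This is impossible, so $k\ge n-m$.

Define $w$ by $\langle a_j,w\rangle=0$ for $j\le k$ and $w_i=\operatorname{val}z_i$ for $i\in J$. Then $w$ is thin. The integer matrix whose rows are the basis vectors maps $\operatorname{val}z-w$ to a vector of $\ell_\infty$-norm at most $B$. The entries of its inverse are at most $B^{n-1}$ in absolute value. Therefore $\|\operatorname{val}z-w\|_\infty\le nB^n$. □

## 4 Elimination Without Branching

In this section and in Lemmas 3 and 4, polynomial time and length are measured in $n$ and $\log B$.

A *tropical program* starts from the variables $w_1,\dots,w_n$ and the constant $0$, and uses the operations $+$, $-$ and $\min$. It can compute maxima and absolute values, and it can multiply by $2^k$ in $k$ instructions. We construct a tropical program which reduces a thin vector to zero in $m$ stages. Put
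$$Q=2^{n^2}(4B)^n,\qquad p=\lceil\log(8BQ)\rceil.$$

**The discrete step.** We use the following result [13, Proposition (1.39)]. Given $\alpha\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v'\in\mathbb Z^n$ and an integer $q$ such that $\|v'-q\alpha\|_\infty\le\varepsilon$ and $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$.

Given $np$ bits $\alpha_{it}$, put $\alpha_i=\sum_{t=1}^p\alpha_{it}2^{-t}$ and apply this result to obtain
$$\|v'-q\alpha\|_\infty\le\frac1{4B},\qquad1\le q\le Q.\tag{6}$$
In particular, $\|v'\|_\infty\le Q$. We now define three integer $n\times n$ matrices $U$, $(\epsilon_{il})$ and $C$. If $v'=0$, they are zero. Otherwise let $v$ be $v'$ divided by the greatest common divisor of its components, and let $\pi$ be the first index for which $v_\pi$ is odd. Put
$$U=v_\pi I_n-v\,e_\pi^T .$$
For $i\ne\pi$ let $\epsilon_{i\pi}\in\{0,1\}$ be the parity of $v_i$, and put
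$$C_{ii}=(v_\pi-1)/2,\qquad C_{i\pi}=-(v_i+\epsilon_{i\pi})/2 .$$
All other entries of $(\epsilon_{il})$ and $C$ are zero.

By the choice of $\pi$, the matrix $(\epsilon_{il})$ is strictly lower triangular. The rows of $U$ have $\ell_1$-norm at most $2Q$. For every $\omega\in\mathbb R^n$,
$$(U\omega)_i=\omega_i+\epsilon_{i\pi}\omega_\pi+2(C\omega)_i,\qquad i\ne\pi.\tag{7}$$

These matrices are computed from the bits $\alpha_{it}$ in polynomial time. Hence one can construct in polynomial time a Boolean circuit with AND and NOT gates which computes them [19, Sect. 6.1]. Its outputs are the bits $\epsilon_{il}$ and the binary digits of the positive and negative parts of all entries of $U$ and $C$.

**One stage.** Let $T\ge2^p$ be a power of two. A stage receives a vector $\omega\ge0$ and performs three groups of tropical instructions.

1. Compute $s=\max_i\omega_i$. For each $i$ put $\rho_{i0}=\omega_i$, and for $t=1,\dots,p$ compute
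$$\ell_{it}=2\rho_{i,t-1}-s,\qquad\delta_{it}=\min\{s,\max\{0,T\ell_{it}-s\}\},\qquad\rho_{it}=2\rho_{i,t-1}-\delta_{it}.$$

2. Feed the numbers $\delta_{it}$ to the Boolean circuit. Replace AND by $\min$, the negation of $\xi$ by $s-\xi$, and the Boolean constants by $0$ and $s$. For $l<i$ let $\beta_{il}$ be the number on the output wire of $\epsilon_{il}$.

3. Let $\xi^\pm_{ilt}$ be the numbers on the wires of the digits of weight $2^t$ in the positive and negative parts of $C_{il}$. Compute
$$h_i=\sum_{l,t}2^t\big(\min\{\xi^+_{ilt},\omega_l\}-\min\{\xi^-_{ilt},\omega_l\}\big).$$
Form a vector in the same way from the wires of $U$, and let $\omega'$ be its absolute value.

We call the test $(i,t)$ *clear* if $s=0$ or $\ell_{it}/s\notin(1/T,\,2/T)$. If $s=0$, then $\beta$, $h$ and $\omega'$ vanish.

Suppose that $s>0$ and all tests are clear. Then $\delta_{it}=0$ when $\ell_{it}\le s/T$, and $\delta_{it}=s$ otherwise. So $\alpha_{it}=\delta_{it}/s$ are bits, and every wire carries $s$ times its Boolean value. Since $0\le\omega_l\le s$, we obtain
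$$\beta_{il}=s\,\epsilon_{il},\qquad h=C\omega,\qquad\omega'=|U\omega|.\tag{8}$$

**One run.** A run with the parameter $T$ starts from $\omega^0=|w|$ and performs $m$ stages. Stage $j$, $0\le j<m$, receives $\omega^j$ and returns $\beta^j$, $h^j$ and $\omega^{j+1}$. The run is *clear at $w$* if all its tests are clear. With a run we associate the nonnegative vectors
$$W^0=|w|,\qquad W^{j+1}_i=\Big|W_i^j+2h_i^j+\sum_{l<i}\min\{W_l^j,2\beta_{il}^j\}\Big|.\tag{9}$$

**Lemma 1.** *Let $w$ be thin, and let the run be clear at $w$. Then:*

*(i) for all $j<m$ and $l<i$, either $\beta^j_{il}=0$ or $\beta^j_{il}\ge W^j_l$;*

*(ii) $W^m_i=0$ for at least $n-m$ indices $i$.*

*Proof.* We show by induction on $j\le m$ that $\dim\mathcal L(\omega^j)\ge n-m+j$, and that there is a set $J_j$ of at most $j$ indices with
$$\omega^j_i=0\quad(i\in J_j),\qquad W^j_i=\omega^j_i\quad(i\notin J_j).\tag{10}$$
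For $j=0$ take $J_0=\emptyset$. Consider stage $j$ and write $\omega=\omega^j$. If $\omega=0$, then $\omega^{j+1}=0$, $\beta^j=0$ and $W^{j+1}=W^j$, so we may keep $J_{j+1}=J_j$. Assume that $s>0$.

First, induction on $t$ gives $0\le\rho_{it}\le(1+2^t/T)s$. Indeed, if $\delta_{it}=0$, then $0\le2\rho_{i,t-1}=\rho_{it}=\ell_{it}+s\le s+s/T$. If $\delta_{it}=s$, then $\rho_{it}=\ell_{it}>0$ and $\rho_{it}\le2(1+2^{t-1}/T)s-s$. Since $\omega_i=s\alpha_i+2^{-p}\rho_{ip}$ and $T\ge2^p$, we have
$$\|\alpha-\omega/s\|_\infty\le2^{1-p}\le\frac1{4BQ}.$$
Together with (6) this yields $\|v'-q\omega/s\|_\infty\le1/(2B)$. As $\|\omega/s\|_\infty=1$, the vector $v'$ is nonzero.

Let $a$ be an integer vector with $\|a\|_1\le B$ and $\langle a,\omega\rangle=0$. The integer $\langle a,v'\rangle$ is at most $1/2$ in absolute value, so it is zero. Thus $v$ is orthogonal to $\mathcal L(\omega)$.

Every such $a$ is therefore orthogonal to $U\omega=v_\pi\omega-\omega_\pi v$. The vector $e_\pi$ is also orthogonal to $U\omega$, and $e_\pi\notin\mathcal L(\omega)$ because $v_\pi\ne0$. Hence
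$$\dim\mathcal L(\omega^{j+1})=\dim\mathcal L(U\omega)\ge\dim\mathcal L(\omega)+1.$$

For $i\in J_j$ we have $e_i\in\mathcal L(\omega)$, so $v_i=0$. It follows that $\pi\notin J_j$ and that $\omega^{j+1}$ vanishes on $J_{j+1}=J_j\cup\{\pi\}$.

By (8), the number $\beta^j_{il}$ can be nonzero only for $l=\pi$. In that case it equals $s\ge\omega_\pi=W^j_\pi$. This proves (i), and it shows that the sum over $l$ in (9) equals $\epsilon_{i\pi}\omega_\pi$. Now (7) and (8) give $W_i^{j+1}=\omega_i^{j+1}$ for $i\notin J_{j+1}$. The induction is complete.

For $j=m$ we get $\mathcal L(\omega^m)=\mathbb R^n$, so $\omega^m=0$. Statement (ii) follows from (10). □

A given run need not be clear. However, a short list of parameters serves all thin vectors. Put
$$H=2^{p+1}(2Q)^m,\qquad\Omega=nH^n,$$
and let $\Theta$ be the least power of two with $\Theta\ge2\Omega^2$.

**Lemma 2.** *For every thin $w$, at least one of the runs with the parameters $T_k=\Theta^k$, $1\le k\le m^2+1$, is clear at $w$.*

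*Proof.* Let $\mathcal Z=\{a\in\mathbb Z^n:\|a\|_1\le H\}$, and let $\mathcal V$ be the set of nonzero numbers $|\langle a,w\rangle|$, $a\in\mathcal Z$.

Choose $a_1,\dots,a_n\in\mathcal Z$ successively, so that $a_k$ minimizes $|\langle a,w\rangle|$ outside the span of $a_1,\dots,a_{k-1}$. The numbers $\lambda_k=|\langle a_k,w\rangle|$ do not decrease. The first $n-m$ of them vanish, because $w$ is thin and $H\ge B$.

Take a nonzero $a\in\mathcal Z$, and let $k$ be the least index with $a\in\operatorname{span}\{a_1,\dots,a_k\}$. By the choice of $a_k$ we have $|\langle a,w\rangle|\ge\lambda_k$. By Cramer's rule, the coordinates of $a$ in the basis $a_1,\dots,a_n$ are at most $H^n$ in absolute value, so $|\langle a,w\rangle|\le\Omega\lambda_k$. Thus $\mathcal V$ is covered by at most $m$ intervals $[\lambda_k,\Omega\lambda_k]$ with $\lambda_k>0$. The ratios of elements of $\mathcal V$ are covered by at most $m^2$ intervals of the form $[\theta,\Omega^2\theta]$, $\theta>0$.

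Points of two different intervals $(1/T_k,2/T_k)$ differ by a factor greater than $\Theta/2\ge\Omega^2$. Therefore, for some $k\le m^2+1$, the interval $(1/T_k,2/T_k)$ contains no ratio of elements of $\mathcal V$.

Suppose that the run with this parameter is not clear. Let $(i,t)$ be its first test which is not clear, occurring at stage $j$. By (8) for the earlier stages, each component of $\omega^j$, and in particular $s$, has the form $\langle a,w\rangle$ with $a\in\mathbb Z^n$ and $\|a\|_1\le(2Q)^j$. Since the earlier tests are clear, $\ell_{it}=2^t\omega_i^j-\mu s$ with an integer $0<\mu<2^t$. Both $\ell_{it}$ and $s$ are positive, so both belong to $\mathcal V$. Their ratio lies in $(1/T_k,2/T_k)$, a contradiction. □

Together these $m^2+1$ runs form a tropical program which is constructed in polynomial time. Denote its length by $\Lambda$.

## 5 Construction of the Inequalities

Let $z\in\mathbb R^n$ have no zero components. Execute the tropical program with the inputs $z_i^2$ in place of $w_i$, and with $1,\times,\div,+$ in place of $0,+,-,\min$, respectively. Each intermediate result $\varphi(w)$ turns into a rational function $\varphi^\sharp(z)$. It is positive whatever the signs of the $z_i$.

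The function $\operatorname{val}$ takes products and quotients to sums and differences. For positive $X$ and $Y$, the number $\operatorname{val}(X+Y)$ differs from $\min\{\operatorname{val}X,\operatorname{val}Y\}$ by at most one. Thus one instruction increases a bound $\Delta$ on the errors $|\operatorname{val}\varphi^\sharp(z)-2\varphi(w)|$ to at most $2\Delta+1$. If $\|\operatorname{val}z-w\|_\infty\le M$, the initial error is at most $2M$, and so
$$|\operatorname{val}\varphi^\sharp(z)-2\varphi(w)|\le E_0:=2^{\Lambda+2}M\tag{11}$$
for every intermediate result $\varphi$. Put $E_j=(4n)^jE_0$.

The function $\chi(t)=t/(1+t^2)$ preserves signs and is bounded by one in absolute value. For $t\ne0$ it satisfies
$$|\operatorname{val}t|\le\operatorname{val}\chi(t)\le|\operatorname{val}t|+1.\tag{12}$$
For each run define the following counterpart of (9):
$$X_i^0=\chi(z_i),\qquad X_i^{j+1}=\chi\Big(X_i^j\,(h_i^j)^\sharp\prod_{l<i}\big(X_l^j+(\beta_{il}^j)^\sharp\big)\Big).\tag{13}$$
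We call the numbers $X_i^j$, $0\le j\le m$, of all runs the *registers of index $i$*. There are $N=(m^2+1)(m+1)n$ registers in total.

**Lemma 3.** *Let $z$ have no zero components.*

*(i) If $z_1,\dots,z_{i-1}>0$, then every register of index $i$ has the sign of $z_i$.*

*(ii) If $z$ is admissible and every register exceeds $-2^{-E_m}$, then for at least $n-m$ indices $i$ some register of index $i$ is at least $2^{-E_m}$.*

*Proof.* Statement (i) follows by induction on $j$. Under its assumption the registers $X^j_l$, $l<i$, are positive, so in (13) the number $X_i^j$ is multiplied by a positive factor. This holds in every run, clear or not.

For (ii), take a thin $w$ with $\|\operatorname{val}z-w\|_\infty\le M$. By Lemma 2 some run is clear at $w$. We show that its registers are nonzero and satisfy
$$|\operatorname{val}X_i^j-W_i^j|\le E_j.\tag{14}$$
For $j=0$ this follows from (12). Assume it for some $j<m$, and consider a factor $X+Y$ in (13), where $X=X_l^j$ and $Y=(\beta^j_{il})^\sharp>0$.

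Suppose that $X<0$ and $|\operatorname{val}X-\operatorname{val}Y|<1$. By Lemma 1(i), (11) and (14),
$$W_l^j\le|W_l^j-2\beta_{il}^j|\le2E_j+1 .$$
Hence $\operatorname{val}X\le3E_j+1\le E_m$, that is, $X\le-2^{-E_m}$. This is excluded by the assumption.

So either $X>0$, or $|X|$ and $Y$ differ by a factor of at least two. In both cases $|X+Y|$ is within a factor of two of $\max\{|X|,Y\}$. Consequently $X+Y\ne0$ and
$$|\operatorname{val}(X+Y)-\min\{W_l^j,2\beta_{il}^j\}|\le E_j+1.$$
Comparing (13) with (9), and using (11) and (12), we bound the error at the next stage by
$$E_j+E_0+(n-1)(E_j+1)+1\le E_{j+1}.$$
This proves (14).

By Lemma 1(ii), at least $n-m$ of the registers $X_i^m$ of this run satisfy $|X_i^m|\ge2^{-E_m}$. By the assumption they are positive. □

It remains to combine the registers. Let $\nu$ be the least integer with $2^\nu\ge\max\{E_m,4nN\}$. It is polynomially bounded. Put
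$$\eta_k=2^{-2^k},\qquad\eta=\eta_\nu,\qquad\psi_k(t)=\frac{2\eta_kt}{t^2+\eta_k^2},\qquad\psi=\psi_0\circ\psi_1\circ\dots\circ\psi_{\nu-1}.$$
Each $\psi_k$ is odd, preserves signs and is bounded by one in absolute value. It maps $[\eta_{k+1},1]$ into $[\eta_k,1]$, because $t^2+\eta_k^2\le2t$ on this interval. Thus $\psi$ maps $[\eta,1]$ into $[1/2,1]$.

Let $\zeta_i$ be the sum of $\psi(X)$ over all registers $X$ of index $i$. Define
$$\gamma_0=N-\sum_X\big(1-\psi(\psi(X))\big)^{2N},\qquad\gamma_j=\sigma_{n-m+j}(\zeta_1,\dots,\zeta_n),\quad1\le j\le m,\tag{15}$$
where the sum is taken over all $N$ registers.

**Lemma 4.** *Given $m$, $n$ and $B$, one can construct in time polynomial in $n$ and $\log B$ a straight-line program for polynomials $G_0,\dots,G_m\in\mathbb Z[z_1,\dots,z_n]$ such that:*

*(i) if $z>0$, then all $G_j(z)$ are positive;*

*(ii) if $z$ has a zero component, then all $G_j(z)$ vanish;*

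*(iii) if $z$ is admissible and has a negative component, then some $G_j(z)$ is negative.*

*Proof.* We first verify (i) and (iii) for the rational functions (15).

If $z>0$, all registers are positive by Lemma 3(i). Then $\zeta>0$, and each term of the sum in $\gamma_0$ lies in $[0,1)$. So all $\gamma_j$ are positive.

Now let $z$ be admissible, and let all $\gamma_j$ be nonnegative. We must show that $z>0$. If $\psi(X)\le-\eta$ for some register, its term in $\gamma_0$ is at least $(3/2)^{2N}>N$, which is impossible. Hence $\psi(X)>-\eta$ for all registers. In particular $X>-\eta\ge-2^{-E_m}$, since $X\le-\eta$ would give $\psi(X)\le-1/2$.

Lemma 3(ii) therefore applies. All $\zeta_i$ lie in $[-N\eta,N]$, and at least $n-m$ of them are at least $1/2-N\eta\ge1/4$.

Let $1\le k\le n-m$. One term of $\sigma_k(\zeta)$ is at least $4^{-n}$, and every negative term is at least $-N^n\eta$. Since $\eta\le16^{-nN}<(8N)^{-n}$, we obtain
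$$\sigma_k(\zeta)\ge4^{-n}-(2N)^n\eta>0 .$$
The remaining elementary symmetric functions are $\gamma_1,\dots,\gamma_m\ge0$. Thus $\prod_i(t+\zeta_i)>0$ for all $t>0$, and so $\zeta\ge0$. If $z$ had a negative component, the first such component would give $\zeta_i<0$ by Lemma 3(i). Hence $z>0$.

The functions (15) are computed by a program of polynomial length with the operations $+,-,\times,\div$. The constants $\eta_k$ are obtained by repeated squaring, and the functions $\sigma_k$ by expanding $\prod_i(t+\zeta_i)$. No divisor vanishes if $z$ has no zero components.

Represent every intermediate result by a numerator and a denominator, using the usual rules for fractions without cancellation. This removes the divisions and multiplies the length by a constant. We get $\gamma_j=P_j/R_j$, where $R_j(z)\ne0$ whenever $z$ has no zero components. The polynomials
$$G_j=P_jR_j\,z_1^2\cdots z_n^2$$
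have the signs of the $\gamma_j$ at such points and vanish at all other points. □

**Theorem 1.** *There is a deterministic algorithm which, given a straight-line program of length $L$ for $f_1,\dots,f_n\in\mathbb Z[u_1,\dots,u_m]$, returns a straight-line program for $g_0,\dots,g_m\in\mathbb Z[u_1,\dots,u_m]$ such that*
$$\{u\in\mathbb R^m:\ f_1(u)>0,\dots,f_n(u)>0\}=\{u\in\mathbb R^m:\ g_0(u)>0,\dots,g_m(u)>0\}.$$
*The number of bit operations is polynomial in $m+n+L$. The output has the form $g_j=G_j(f_1,\dots,f_n)$, where the $G_j$ depend only on $m$, $n$ and $L$. For no $m\ge1$ can $m+1$ be replaced by a smaller number.*

*Proof.* If $n\le m$, complete the system by inequalities $1>0$. Let $n>m$. By induction on the length of the program, $\deg f_i\le d$ and $\|f_i\|_1\le2^d$ for $d=2^L$. Define $B$ by (4). Then $\log B=O(m^2(L+\log(m+1)))$.

Construct the $G_j$ by Lemma 4 and put $g_j=G_j(f)$. By Proposition 3, each vector $f(u)$ either has a zero component or is admissible. So Lemma 4 gives the equality of the two sets. The last statement follows from Proposition 2, whose set is given by $u_i>0$ and $u_i^2-2>0$, $1\le i\le m$. □

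**Remark 1.** Polynomials with real coefficients also satisfy relations $P=0$ as in Proposition 3. Scaling the finitely many polynomials $P$ so that their nonzero coefficients are at least one in absolute value, we obtain (5) for all sufficiently large $B$. Hence the same $G_j$, with $B$ large enough, shorten any real system of strict inequalities to $m+1$ inequalities.

## 6 Descriptions of the Dual Feasible Set

We return to the problems (1). Recall that solutions $x$ and $u$ are *strictly complementary* if $x\circ y(u)=0$ and $x+y(u)\in\operatorname{int}\mathcal K$.

**Theorem 2.** *Let $\mathcal A$, $b$ and $c$ be rational. In deterministic time polynomial in their bit size, one can construct straight-line programs for the following polynomial systems in $u\in\mathbb R^m$.*

*(a) A system of $m+1$ strict inequalities whose solution set is $\{u:y(u)\in\operatorname{int}\mathcal K\}$.*

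*(b) If the dual problem is non-degenerate, a system of $m+1$ strict and $m$ non-strict inequalities whose solution set is $\mathcal F$.*

*(c) If the dual problem is non-degenerate, a system of $m$ equations and $m+1$ strict inequalities whose solutions are exactly those $u$ which belong to a strictly complementary pair of solutions of (1).*

*Proof.* All polynomials used below are obtained from the data by matrix products, determinants and adjugate matrices. After multiplication by positive integers they have integer coefficients. By [18], straight-line programs for them can be constructed in polynomial time.

(a) Apply Theorem 1 to the $2r$ polynomials $y_i^0(u)$ and $y_i^0(u)^2-\|\bar y_i(u)\|^2$.

(b) Apply Theorem 1 to the leading principal minors of $\Phi(u)$. This gives $m+1$ strict inequalities equivalent to $\Phi(u)\succ0$. Where they hold, the symmetric polynomial matrix
$$\widetilde{\mathbf S}=(\det\Phi)\,I_m-\mathcal A\,(\operatorname{adj}\Phi)\,\mathcal A^T$$
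is a positive multiple of $\mathbf S$. It is positive semidefinite if and only if the $m$ non-leading coefficients of $\det(tI_m+\widetilde{\mathbf S})$ are nonnegative. Proposition 1 completes the argument.

(c) Take the equations $\widetilde{\mathbf S}(u)b=0$ and the inclusion
$$(\det\Phi)(\operatorname{adj}\Phi)\mathcal A^Tb+(\det\Phi)^2y(u)\in\operatorname{int}\mathcal K .$$
As in (a), the inclusion reduces to $m+1$ strict inequalities. Together these conditions say that $\Phi(u)$ is nonsingular, that (2) holds, and that $x(u)+y(u)\in\operatorname{int}\mathcal K$.

If $x$ and $u$ are strictly complementary solutions, then $\Phi(u)$ is nonsingular and $\Phi(u)x=\mathcal A^Tb$. Hence $x=x(u)$, and the conditions hold.

Conversely, let them hold, and write $x=x(u)$, $y=y(u)$. Equation (2) gives $\mathcal Ax=b$, and then $x\circ y=\Phi x-\mathcal A^T\mathcal Ax=0$. So $x+y$ and $x-y$ have the same Jordan square. An element of $\mathcal K$ has a unique square root in $\mathcal K$ [1]. Hence $x+y$ is the spectral absolute value of $x-y$, so $x$ and $y$ are the positive and negative parts of $x-y$. Both belong to $\mathcal K$, and they form a strictly complementary pair of solutions. □

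**Remark 2.** Statement (a) also holds for a strict linear matrix inequality with rational data. It is enough to apply Theorem 1 to its leading principal minors.

## 7 Conclusion

Any system of strict polynomial inequalities with integer coefficients in $m$ variables can be reduced to $m+1$ inequalities in deterministic polynomial time, with polynomials represented by straight-line programs. Second-order cone constraints already require this number over the rationals. For non-degenerate problems, the $m$ equations of the dual Newton's method are completed by $m+1$ inequalities to an exact description of the strictly complementary solutions.

The new polynomials are evaluated in polynomially many arithmetic operations, but their degrees and the bit sizes of their coefficients may be exponential. We therefore make no claim about the bit complexity of evaluating their signs or about faster numerical methods. A polynomial-time reduction of arbitrary non-strict systems remains open.
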